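\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,booktabs}
\newtheorem*{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ball}{\mathbb{B}}

\title{Optimal accuracy of resilient trajectory tracking\\ for small actuation delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inspector satellite with one thruster firing out of control must counter it with the others, which react after a delay $\tau$. Bouvier, Panag, Woollands and Ornik guaranteed a tracking error of order $\tau$ when the undesirable thrust is Lipschitz and a smallness condition holds. For the same spacecraft, we find the best long-run error as $\tau\to0$, over all controllers whose measurements are delayed by $\tau$. We assume a bounded reference that stays away from the target, leaves a thrust margin, and can be joined from the initial state. For Lipschitz thrust the optimal state and position errors have orders $\tau^2$ and $\tau^3$. For arbitrary measurable thrust they have orders $\tau$ and $\tau^2$. We obtain the leading constants for the position, assuming in the measurable case a uniformly continuous reference thrust along the line of sight. For the state we obtain them up to a factor that is close to one for slowly turning references. When the current attitude is available, as in the earlier theorem, we also show that bounded tracking needs neither its Lipschitz assumption nor any restriction on the delay or initial error.
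\end{abstract}

\section*{Notation}

Vector norms are Euclidean and matrix norms are the induced ones. We write $\Ball(p,\rho)$ for the closed disk of center $p$ and radius $\rho$, and $[p,p']$ for a segment. The Minkowski sum is $\oplus$, and $\mathcal X\ominus\mathcal Y:=\{p: p+\mathcal Y\subseteq\mathcal X\}$. The extreme eigenvalues of $P\succ0$ are $\lambda^P_{min}$ and $\lambda^P_{max}$. Convolution on $\mathbb R$ is denoted by $*$, and $\sat$ is the projection of $\mathbb R$ onto $[0,1]$. For $0<L<\infty$, the set $\W_L$ consists of the $L$-Lipschitz signals $w:[0,\infty)\to[0,1]$, and $\W_\infty$ consists of all the measurable ones. Differential equations hold almost everywhere. Time is measured in seconds.

\section{Introduction}

A thruster that ignores its commands is more dangerous than one that shuts down, because it pushes as hard as the thrusters that must oppose it. Resilience theory \cite{BO} studies this \emph{loss of control authority}. It builds on H\'ajek's idea \cite{Hajek} of cancelling the undesirable input and steering with what is left. An actuation delay rules out exact cancellation, and one must then ask how large the tracking error has to be.

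Bouvier, Panag, Woollands and Ornik \cite{BPWO} posed this question for a five-thruster satellite that inspects a target while pointing a camera at it. Their main result \cite[Theorem~4]{BPWO} bounds the error of a predictor feedback after the loss of thruster no.~4. It needs an $L$-Lipschitz undesirable thrust and a smallness condition involving $L\tau$ and the initial error. Its tolerance is at least linear in the delay $\tau$. Bang-bang thrust and long delays are treated there by simulation, and no lower bound is given.

Later work on nonlinear resilience \cite{PO} concerns reachability without delay. In predictor feedback, estimating or extrapolating the disturbance is an established way to improve its rejection \cite{Lechappe,Sanz,Furtat,Lima}, and we borrow this idea. The gains obtained in those works rely on the regularity of the disturbance, and they are not shown to be optimal under saturation. Pursuit games with delayed information and bounded controls have been solved for a terminal miss distance \cite{SG}, whereas tracking constrains the error at all times. For a sampled double integrator, Zapf et al.\ \cite{Zapf} prove lower bounds of third order in the sampling period for the position and of second order for the velocity. Our lower bounds also start from the classical comparison of two disturbances that the controller cannot tell apart.

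This work makes three contributions. First, in the setting of \cite[Theorem~4]{BPWO}, we obtain a bounded error for every delay, initial state and measurable undesirable thrust (Theorem~\ref{thm:global}). Second, we give a controller that does not need the current attitude, with explicit error bounds under an explicit margin condition (Theorem~\ref{thm:explicit}). It covers the loss of any of the five thrusters on a suitable inspection orbit. Third, our main result (Theorem~\ref{thm:main}) gives the following leading terms for the optimal long-run error as $\tau\to0$, where $\kappa$ is the largest acceleration of one thruster.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
Undesirable thrust & Tolerance of \cite{BPWO} & Optimal state error & Optimal position error\\
\midrule
$L$-Lipschitz & at least $2\kappa L\tau$ & $\frac12M_L\kappa L\tau^2$ & $\frac16\kappa L\tau^3$\\
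measurable & none & $\kappa\tau$ & $\frac14\big(1+\frac1m\big)\kappa\tau^2$\\
\bottomrule
\end{tabular}
\end{center}
The optimum is over controllers whose measurements are all delayed. The reference must be bounded, stay away from the target, leave a thrust margin, and be joinable from the initial state. The number $M_L\in(1,2)$ solves an explicit equation, and $m$ measures the spare thrust. The state constants hold up to a factor $\sqrt{1+\omega^2}$, where $\omega$ is the largest angular rate of the reference. The constant involving $m$ is always achievable, and we prove it optimal when the reference thrust is uniformly continuous and directed along the line of sight.

Section~\ref{sec:background} presents the model and the earlier theorem. Section~\ref{sec:global} treats arbitrary delays, and Section~\ref{sec:delayed} builds the fully delayed controller. Section~\ref{sec:optimal} proves the main theorem, which Section~\ref{sec:example} applies to an inspection orbit.

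\section{Motivation and background}\label{sec:background}

We use the planar Clohessy--Wiltshire model of \cite{BPWO}. The position $\xi\in\mathbb R^2$ of the chaser relative to the target obeys
\begin{equation}\label{eq:model}
\ddot\xi=G\xi+H\dot\xi+rR(\xi)(Bu+Cw),\qquad
G=\begin{bmatrix}3\Omega^2&0\\0&0\end{bmatrix},\quad
H=\begin{bmatrix}0&2\Omega\\-2\Omega&0\end{bmatrix}.
\end{equation}
Here $\Omega$ is the orbital rate, $r$ is the thrust-to-mass ratio, and the attitude $R(\xi)$ is the rotation by the polar angle of $\xi$. The malfunctioning thruster corresponds to one column $C$ of
\[
\bar B=\begin{bmatrix}1&1&-1&-\sqrt2&-1\\1&-1&-1&0&1\end{bmatrix},
\]
and $B$ consists of the other four columns. The control is $u\in\U:=[0,1]^4$ and the undesirable input is $w\in[0,1]$. We set $\kappa:=r\|C\|=\sqrt2\,r$ and note that
\begin{equation}\label{eq:basic}
\|Bu+Cw\|\le2+\sqrt2<\tfrac72,\qquad
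\|R(\xi)-R(\tilde\xi)\|=\Big\|\frac{\xi}{\|\xi\|}-\frac{\tilde\xi}{\|\tilde\xi\|}\Big\|\le\frac{2\|\xi-\tilde\xi\|}{\|\tilde\xi\|}.
\end{equation}
The state $X=(\xi,\dot\xi)$ starts from a known $X_0$ and satisfies $\dot X=AX+r\hat BR(\xi)(Bu+Cw)$, with $A=\left[\begin{smallmatrix}0&I\\G&H\end{smallmatrix}\right]$ and $\hat B=\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]$. The pair $(A,\hat B)$ is controllable and $A$ has eigenvalues $0,0,\pm j\Omega$.

A \emph{reference} is a solution $X_\rf=(\xi_\rf,\dot\xi_\rf)$ of $\dot X_\rf=AX_\rf+r\hat Bp_\rf$ on $[0,\infty)$, and we let $\rho_\rf:=\sup_t\|p_\rf(t)\|$. The thrust left after cancelling $w$ is described by $\cP:=B\U\ominus[0,-C]$. If thruster no.~4 is lost, then $B\U=\{p:|p_1|+|p_2|\le2\}$ and $\cP\supseteq\Ball(0,\rho_{max})$, where $\rho_{max}:=\sqrt2-1$.

For this thruster and $L<\infty$, Theorem~4 of \cite{BPWO} takes a gain $K$ making $\tilde A:=A-r\hat BBK$ Hurwitz, and matrices $P,Q\succ0$ with $\tilde A^\top P+P\tilde A=-Q$. It requires $\rho_{max}-\rho_\rf$ to dominate a positive quantity that grows with $L\tau$ and with the initial error. Its tolerance on $\|X-X_\rf\|$, even as $t\to\infty$, is at least
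\[
E_0:=2\kappa L\tau\,\frac{\lambda^P_{max}}{\lambda^Q_{min}}\sqrt{\frac{\lambda^P_{max}}{\lambda^P_{min}}}.
\]
Tuning the matrices cannot improve the order of this bound.

\begin{lemma}\label{lem:old}
For all such $K$, $P$ and $Q$, we have $E_0\ge2\kappa L\tau$.
\end{lemma}
\begin{proof}
Solutions of $\dot Y=\tilde AY$ have the form $Y=(\xi,\dot\xi)$. Take $\|\xi(0)\|=1$ and $\dot\xi(0)=0$. Then
\[
\lambda^P_{max}\ge Y(0)^\top PY(0)=\int_0^\infty Y^\top QY\,dt\ge\lambda^Q_{min}\int_0^\infty-2\xi^\top\dot\xi\,dt=\lambda^Q_{min}.\qedhere
\]
\end{proof}

This leads to the following problem.

\begin{problem}\label{prob}
Which restrictions on $w$, $\tau$ and $X_0$ does bounded tracking require, and what is the smallest error that a delayed controller can guarantee?
\end{problem}

\section{Resilient tracking for any actuation delay}\label{sec:global}

The feedback of \cite{BPWO} uses delayed measurements together with the current attitude. We show that with this information the inequality $\rho_\rf<\rho_{max}$ suffices for bounded tracking. The design combines low-and-high gain feedback \cite{SLT} with aiming at a guide trajectory \cite{KS}.

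We need a classical fact \cite{Brammer}: a controllable linear system with no eigenvalue of positive real part can be steered from any state to $0$ in finite time with arbitrarily small inputs. Applied to $X_0-X_\rf(0)$, it gives the following property.
\begin{itemize}
\item[(J)] For all $X_0$ and $\rho>0$, some reference $\tilde X$ starts at $X_0$, has input $\|\tilde p\|\le\rho_\rf+\rho$, and equals $X_\rf$ after a finite time $t_f$.
\end{itemize}
We also use the low gain matrices of \cite{ZDL}, whose construction we recall.

\begin{lemma}\label{lem:low}
There are matrices $P_\gamma\succ0$, $\gamma>0$, such that $A^\top P_\gamma+P_\gamma A=-\gamma P_\gamma+P_\gamma\hat B\hat B^\top P_\gamma$, $\tr(\hat B^\top P_\gamma\hat B)=4\gamma$, and $P_\gamma\to0$ as $\gamma\to0$.
\end{lemma}
\begin{proof}
The matrix $W_\gamma:=\int_0^\infty\exp(-\gamma t)\exp(-At)\hat B\hat B^\top\exp(-A^\top t)\,dt$ is positive definite and satisfies $AW_\gamma+W_\gamma A^\top+\gamma W_\gamma=\hat B\hat B^\top$. Both identities follow for $P_\gamma:=W_\gamma^{-1}$, since $\tr A=0$. For $x\ne0$, the function $\hat B^\top\exp(-A^\top t)x$ is a nonzero exponential polynomial with imaginary exponents, so it is not square integrable. Thus $x^\top W_\gamma x$ increases to $\infty$ as $\gamma\downarrow0$. The divergence is uniform on the unit sphere by Dini's theorem.
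\end{proof}

\begin{theorem}\label{thm:global}
Suppose that thruster no.~4 is lost and that $\rho:=\frac12(\rho_{max}-\rho_\rf)>0$. For any $\tau>0$, let $D:=4r\int_0^\tau\|\exp(As)\|\,ds$ and choose $\gamma$ so that $P=P_\gamma$ satisfies $12D\|P\|<r\rho^2$. Then for every $X_0$ there are a time $t_f$ and a feedback $u(t)\in\U$, depending only on $t$, $X(t-\tau)$ and $R(\xi(t))$, such that every closed-loop solution with $w\in\W_\infty$ satisfies
\[
\|X(t)-X_\rf(t)\|^2\le\frac{12rD\|P\|}{\gamma\lambda^P_{min}}\qquad\text{for all }t\ge t_f.
\]
If $X_0=X_\rf(0)$, one can take $t_f=0$. At $\xi=0$ the attitude may be any rotation.
\end{theorem}
\begin{proof}
Take $\tilde X$ from (J) and let $Y:=X-\tilde X$. Then $Y(0)=0$ and $\dot Y=AY+r\hat B\phi$, where $\phi:=R(\xi)(Bu+Cw)-\tilde p$ has norm at most $4$. Define $\hat Y(t):=\exp(A\tau)Y(t-\tau)$ for $t\ge\tau$ and $\hat Y(t):=0$ before, so that $\|Y-\hat Y\|\le D$. The vectors $\sigma:=\hat B^\top PY$ and $\hat\sigma:=\hat B^\top P\hat Y$ then differ by at most $\Delta:=D\|P\|$.

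With $B_i$ the columns of $B$, we apply
\[
u_i:=\sat(-\alpha_i/\Delta),\qquad\alpha_i:=\hat\sigma^\top R(\xi)B_i.
\]
This choice gives $\alpha_iu_i\le\min(\alpha_i,0)+\Delta/4$. Summing over $i$ and using $\Ball(-Cw,\rho_{max})\subseteq B\U$, we find
\[
\hat\sigma^\top R(\xi)Bu\le\min_{p\in B\U}\hat\sigma^\top R(\xi)p+\Delta\le-\rho_{max}\|\hat\sigma\|-\hat\sigma^\top R(\xi)Cw+\Delta.
\]
Hence $\hat\sigma^\top\phi\le-\rho\|\hat\sigma\|+\Delta$, and so $\sigma^\top\phi\le-\rho\|\sigma\|+6\Delta$. By Lemma~\ref{lem:low}, the function $V:=Y^\top PY$ satisfies $\|\sigma\|^2\le4\gamma V$ and
\[
\dot V\le-\gamma V+\|\sigma\|\big(\|\sigma\|-2r\rho\big)+12r\Delta.
\]
Therefore $\dot V\le0$ in the band $12r\Delta\le\gamma V\le r^2\rho^2$, which has positive width by the choice of $\gamma$. As $V(0)=0$, we have $\gamma V\le12r\Delta$ at all times. The claim follows because $\tilde X=X_\rf$ after $t_f$.
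\end{proof}

Theorem~\ref{thm:global} answers the first half of Problem~\ref{prob}, with a tolerance independent of $X_0$. This tolerance is conservative, and we now turn to accuracy.

\section{Resilient tracking when all measurements are delayed}\label{sec:delayed}

\subsection{Framework}

The current attitude carries undelayed information about the position. From now on we withhold it from the controller, and we allow any of the five thrusters to be lost.

\begin{definition}
A map $w\mapsto u$ from $\W_L$ to measurable signals is \emph{$\tau$-delayed} if, for every $t$, the restriction of $u$ to $[0,t]$ depends only on that of $w$ to $[0,t-\tau]$. It is a \emph{$\tau$-delayed controller} if moreover $u$ takes values in $\U$ and the solution of \eqref{eq:model} never meets $\xi=0$. The \emph{optimal tolerances} are
\[
E_X(\tau,L):=\inf\,\limsup_{t\to\infty}\sup_{w\in\W_L}\|X(t)-X_\rf(t)\|,\qquad
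E_\xi(\tau,L):=\inf\,\limsup_{t\to\infty}\sup_{w\in\W_L}\|\xi(t)-\xi_\rf(t)\|,
\]
where the infima are over all $\tau$-delayed controllers.
\end{definition}

Since $X_0$ is known, this class includes the feedbacks that use the histories of $X$ and $w$ up to time $t-\tau$. We write $q:=R(\xi_\rf)^\top p_\rf$ for the reference thrust in the body frame.

\begin{definition}
A reference is \emph{admissible} if $X_\rf$ is bounded, $d:=\inf_t\|\xi_\rf(t)\|>0$, and there is $\varepsilon>0$ with $\Ball(q(t),\varepsilon)\subseteq\cP$ for all $t$. A state $X_0$ is \emph{recoverable} if some admissible reference starts at $X_0$ and equals $X_\rf$ after a finite time.
\end{definition}

\begin{lemma}\label{lem:recover}
For an admissible reference, all states close enough to $X_\rf(0)$ are recoverable. If thruster no.~4 is lost, then every bounded reference with $d>0$ and $\rho_\rf<\rho_{max}$ is admissible, and every state with nonzero position is recoverable.
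\end{lemma}
\begin{proof}
For the first claim, add to $\xi_\rf$ on $[0,1]$ the cubic polynomial that matches the initial error and vanishes with its derivative at $t=1$. This changes $\xi_\rf$ and $q$ by $O(\|X_0-X_\rf(0)\|)$.

For the second claim, admissibility holds with $\varepsilon=\rho_{max}-\rho_\rf$. Take $\tilde X$ from (J) with $\rho=\varepsilon/2$. The zeros of its position $\tilde\xi$ form a compact subset of $(0,t_f)$. Let $\chi$ be smooth, compactly supported in $(0,t_f)$, and equal to $1$ near these zeros. The curve $\tilde\xi([0,t_f])$ has zero area, so there are arbitrarily small vectors $\xi_1$ outside it. For a small enough one, $\tilde\xi-\chi\xi_1$ never vanishes and its input has norm at most $\rho_{max}-\varepsilon/4$.
\end{proof}

Fix an admissible reference. Its polar angle has bounded first and second derivatives, and we call $\omega$ and $\omega_2$ the suprema of their absolute values. Along the reference, the faulty thruster accelerates the chaser in the direction $c:=rR(\xi_\rf)C$, which satisfies
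\begin{equation}\label{eq:c}
\|c\|=\kappa,\qquad c^\top\dot c=0,\qquad\|\dot c\|\le\kappa\omega,\qquad\|\ddot c\|\le\kappa(\omega^2+\omega_2).
\end{equation}
We set $\ddot c:=0$ where it is undefined. The position error $e:=\xi-\xi_\rf$ obeys
\begin{equation}\label{eq:error}
\ddot e=Ge+H\dot e+r\big(R(\xi)-R(\xi_\rf)\big)(Bu+Cw)+rR(\xi_\rf)(Bu+Cw-q).
\end{equation}

\subsection{Reduction to a scalar system}

For $a>0$, let $g_a$ be the triangular function that rises from $g_a(0)=0$ to $g_a(\tau)=\tau$, falls to $g_a(\tau+\tau/a)=0$, and vanishes elsewhere. Its area is $S_a:=\frac12(1+1/a)\tau^2$, and its derivative has positive and negative parts of integral $\tau$ each. For bounded measurable $f$, differentiating twice gives
\begin{equation}\label{eq:Pi}
\frac{d^2}{dt^2}(g_a*f)=f-\Pi_af,\qquad\text{where}\quad\Pi_af(t):=(1+a)f(t-\tau)-af(t-\tau-\tau/a).
\end{equation}
Thus a double integrator driven by $f$ and opposed by the extrapolation $\Pi_af$ forgets $f$ after a time $\tau+\tau/a$.

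We use this property to reduce the spacecraft to the scalar system
\begin{equation}\label{eq:scalar}
\ddot z=w-v,\qquad z(0)=\dot z(0)=0.
\end{equation}
The reduction involves the constants
\[
k_0:=3\Omega^2+\frac{7r}d,\qquad k_1:=k_0+2\Omega\omega+\omega^2+\omega_2,\qquad k_2:=2\Omega+2\omega,\qquad\lambda_b:=k_0S_b+4\Omega\tau.
\]

\begin{lemma}\label{lem:transfer}
Let the reference be admissible and $X_0=X_\rf(0)$. Let $w\mapsto v$ be a $\tau$-delayed law for \eqref{eq:scalar} on $\W_L$, and let $b>0$ satisfy $\lambda_b<1$. Define
\[
\varphi_T:=\frac1{1-\lambda_b}\sup_{t\ge T}\sup_{w\in\W_L}\big(k_1|z(t)|+k_2|\dot z(t)|\big),\qquad\varphi_\infty:=\lim_{T\to\infty}\varphi_T.
\]
Assume that $\Ball\big(q(t)-Cv(t),\sqrt2(1+2b)\varphi_0\big)\subseteq B\U$ for all $t$ and $w$. Then there is a $\tau$-delayed controller for which $\eta:=e-cz$ satisfies
\[
\|\eta(t)\|\le\kappa S_b\varphi_0,\qquad\|\dot\eta(t)\|\le2\kappa\tau\varphi_0
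\]
for all $t$ and $w$. After taking $\limsup_t\sup_w$ on the left, $\varphi_0$ can be replaced by $\varphi_\infty$.
\end{lemma}
\begin{proof}
We collect the terms missing from \eqref{eq:scalar} in
\[
f:=Ge+H\dot e+r\big(R(\xi)-R(\xi_\rf)\big)(Bu+Cw)-2\dot c\dot z-\ddot cz,
\]
with $f:=0$ at negative times. Let $u(t)$ be the least-norm element of $\U$ such that
\begin{equation}\label{eq:controller}
Bu=q-Cv-r^{-1}R(\xi_\rf)^\top\Pi_bf.
\end{equation}
This law is $\tau$-delayed, because $\Pi_bf(t)$ involves $f$ only up to time $t-\tau$.

We show by induction on $i$ that the closed loop is defined and $\|f\|\le\kappa\varphi_0$ before time $i\tau$. This is trivial for $i=0$. If it holds for $i$, then before time $(i+1)\tau$ the last term of \eqref{eq:controller} has norm at most $\sqrt2(1+2b)\varphi_0$. So \eqref{eq:controller} is solvable in $\U$, and the state exists as long as $\xi$ stays away from $0$.

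Let $[0,t]$ be an interval of existence with $t<(i+1)\tau$, and let $\bar f<\infty$ be the supremum of $\|f\|$ on it. Equations \eqref{eq:error}, \eqref{eq:scalar} and \eqref{eq:controller} give $\ddot\eta=f-\Pi_bf$ with zero initial data. By \eqref{eq:Pi} we have $\eta=g_b*f$, hence $\|\eta\|\le S_b\bar f$ and $\|\dot\eta\|\le2\tau\bar f$. Substituting $e=cz+\eta$ in $f$ and using \eqref{eq:basic} and \eqref{eq:c}, we obtain
\begin{equation}\label{eq:gain}
\|f\|\le\kappa\big(k_1|z|+k_2|\dot z|\big)+k_0\|\eta\|+2\Omega\|\dot\eta\|.
\end{equation}
Thus $\bar f\le(1-\lambda_b)\kappa\varphi_0+\lambda_b\bar f$, that is, $\bar f\le\kappa\varphi_0$.

Both $|z|$ and $S_b\varphi_0$ are at most $\varphi_0/k_0\le\varphi_0d/(7r)$. Moreover $\sqrt2\varphi_0\le2$, since $B\U$ lies in the strip $|p_2|\le2$. It follows that $\|e\|\le\kappa(|z|+S_b\varphi_0)\le4d/7$, so $\xi$ stays away from $0$. This completes the induction and proves the uniform bounds.

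Finally, let $\bar f_T$ be the supremum of $\|f(t)\|$ over $t\ge T$ and all $w$. Since $g_b$ is supported in $[0,\tau+\tau/b]$, inequality \eqref{eq:gain} gives $\bar f_T\le(1-\lambda_b)\kappa\varphi_T+\lambda_b\bar f_{T-\tau-\tau/b}$. Hence $\lim_T\bar f_T\le\kappa\varphi_\infty$, and the last claim follows from $\eta=g_b*f$.
\end{proof}

\subsection{Extrapolation controller}

Using the same extrapolation in the scalar system gives explicit guarantees.

\begin{theorem}\label{thm:explicit}
Let the reference be admissible and $X_0=X_\rf(0)$. Suppose that $a>0$ satisfies $\lambda_a<1$ and
\begin{equation}\label{eq:condition}
\sqrt2\big(a+(1+2a)\varphi\big)\le\varepsilon,\qquad\text{where}\quad\varphi:=\frac{k_1S_a/2+k_2\tau}{1-\lambda_a}.
\end{equation}
Then some $\tau$-delayed controller ensures, for all $w\in\W_\infty$ and all $t\ge0$,
\[
\|e(t)\|\le\tfrac14\big(1+\tfrac1a\big)(1+2\varphi)\kappa\tau^2,\qquad\|\dot e(t)\|\le(1+2\varphi)\kappa\tau+\tfrac12\kappa\omega S_a.
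\]
\end{theorem}
\begin{proof}
Extend $w$ by $\frac12$ to negative times and take $v:=\Pi_aw$. By \eqref{eq:Pi}, the solution of \eqref{eq:scalar} is $z=g_a*(w-\frac12)$, so
\begin{equation}\label{eq:two}
v\in[-a,1+a],\qquad|z|\le S_a/2,\qquad|\dot z|\le\tau.
\end{equation}
In particular $\Ball(q-Cv,\varepsilon-\sqrt2a)\subseteq B\U$. Lemma~\ref{lem:transfer} then applies with $b=a$ and $\varphi_0\le\varphi$. We conclude from $e=cz+\eta$ and \eqref{eq:c}.
\end{proof}

For any $a<\varepsilon/\sqrt2$, the hypotheses hold once $\tau$ is small. We now examine whether another controller could do better.

\section{Optimal tracking accuracy}\label{sec:optimal}

\subsection{Constants of the problem}

Two margins describe the spare thrust in the direction of the faulty thruster. The first comes from the section of $B\U$ by the line $q+\mathbb RC$:
\[
m:=\liminf_{t\to\infty}\ \max\big\{a:\ q(t)-Cv\in B\U\text{ for all }v\in[-a,1+a]\big\}.
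\]
The second comes from the orthogonal projection of $B\U$ on that line:
\[
\big[-\mu_0(t),1+\mu_1(t)\big]:=\big\{\tfrac12C^\top(q(t)-p):p\in B\U\big\},\qquad
\bar m:=\min_{i\in\{0,1\}}\ \inf_{h>0}\ \liminf_{t\to\infty}\ \sup_{[t,t+h]}\mu_i.
\]
The section lies in the projection, so $\varepsilon/\sqrt2\le m\le\bar m<\infty$ for an admissible reference.

\begin{lemma}\label{lem:radial}
If an admissible reference has a uniformly continuous thrust of the form $q=(q_1,0)$, then $m=\bar m$.
\end{lemma}
\begin{proof}
Each $\mu_i$ is affine in $q$ and hence uniformly continuous, so $\bar m=\liminf_t\min(\mu_0,\mu_1)$. It remains to show that the projection lies in $B\U$. For thruster no.~4 the line is the first axis, about which the convex set $B\U$ is symmetric.

For another thruster, let $C^\perp$ be a column of $\bar B$ orthogonal to $C$ and let $C_4:=(-\sqrt2,0)$. Then
\begin{equation}\label{eq:corner}
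B\U=[-C^\perp,C^\perp]\oplus[0,C_4]\oplus[0,-C],\qquad\cP=[-C^\perp,C^\perp]\oplus[0,C_4].
\end{equation}
Since $q\in\cP$ and $q_2=0$, we have $q=\beta C_4$ with $\beta\in[0,1]$. Projecting a point $\alpha C^\perp+\beta'C_4-sC$ of $B\U$ on the line replaces $\alpha$ by $\frac12(\beta-\beta')C_4^\top C^\perp$. This number has absolute value at most $1/\sqrt2$, so the projected point is in $B\U$.
\end{proof}

For Lipschitz thrust the relevant constant is of a different nature. For $1<N<2$, let
\[
J(N):=\int_{-\sqrt{N^2-1}}^{\sqrt{N^2-1}}\frac{dy}{2-\sqrt{N^2-y^2}}.
\]
This function is continuous and strictly increasing. It tends to $0$ as $N\to1$. It tends to $\infty$ as $N\to2$, because the limiting integrand behaves like $4/y^2$ near $0$. We define $M_L\in(1,2)$ by $J(M_L)=1/L$.

\subsection{Indistinguishable thrust signals}

In the rest of this section, the constants in $O(\cdot)$ do not depend on $\tau$, on time, on $w$ or on the controller. The next lemma measures the effect of a change in $w$ that the controller has not yet seen.

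\begin{lemma}\label{lem:branch}
Fix an admissible reference and a $\tau$-delayed controller, with $\tau$ small. Let $w$ and $\tilde w$ agree on $[0,t-\tau]$. Suppose that on $[t-\tau,t]$ we have $|\tilde w-w|\le\bar w$ and both position errors $e$, $\tilde e$ are $O(\tau)$. Then $\Delta:=\tilde e-e$ satisfies
\[
\Delta(t)=c(t)\int_0^\tau s\,(\tilde w-w)(t-s)\,ds+O(\bar w\tau^3),\qquad
\dot\Delta(t)=c(t)\int_0^\tau(\tilde w-w)(t-s)\,ds+O(\bar w\tau^2).
\]
\end{lemma}
\begin{proof}
The two controls agree on $[0,t]$. Hence $\Delta$ and $\dot\Delta$ vanish at $t-\tau$, and on $[t-\tau,t]$
\[
\ddot\Delta=G\Delta+H\dot\Delta+r\big(R(\tilde\xi)-R(\xi)\big)(Bu+Cw)+rR(\tilde\xi)C(\tilde w-w).
\]
Since $\|\tilde\xi\|\ge d/2$, the first three terms are $O(\|\Delta\|+\|\dot\Delta\|)$ by \eqref{eq:basic}, and so they are $O(\bar w\tau)$ by Gr\"onwall's inequality. Also $rR(\tilde\xi)C=c(t)+O(\tau)$ on this interval. Thus $\ddot\Delta=c(t)(\tilde w-w)+O(\bar w\tau)$, and we integrate.
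\end{proof}

\subsection{Optimal tolerances}

We can now answer the second half of Problem~\ref{prob} for small delays.

\begin{theorem}\label{thm:main}
Suppose that any one thruster is lost, that the reference is admissible, and that $X_0$ is recoverable. Let $\Gamma:=\sqrt{1+\omega^2}$, and let $\tau\to0$ with all other data fixed. For $0<L<\infty$,
\begin{equation}\label{eq:lip}
\frac{E_\xi(\tau,L)}{\kappa L\tau^3}=\frac16+o(1),\qquad
\frac{M_L}{2\Gamma}-o(1)\le\frac{E_X(\tau,L)}{\kappa L\tau^2}\le\frac{\Gamma M_L}2+o(1).
\end{equation}
For measurable undesirable thrust,
\begin{equation}\label{eq:meas}
\frac{1+1/\bar m}4-o(1)\le\frac{E_\xi(\tau,\infty)}{\kappa\tau^2}\le\frac{1+1/m}4+o(1),\qquad
\frac1\Gamma-o(1)\le\frac{E_X(\tau,\infty)}{\kappa\tau}\le1+o(1).
\end{equation}
The two bounds on $E_\xi(\tau,\infty)$ coincide under the assumption of Lemma~\ref{lem:radial}.
\end{theorem}

\begin{proof}
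Steps 1 to 3 prove the upper bounds, and Steps 4 to 6 prove the lower bounds.

\emph{Step 1: steady-state laws.} For the upper bounds we replace the reference by an admissible one that starts at $X_0$ and eventually equals it. This changes neither the optimal tolerances, nor $m$, nor the angular rate at late times.

Given $a>0$, let $\delta:=\tau/a$ and let $\psi$ be the symmetric triangular probability density on $[\tau,\tau+2\delta]$. Given a $C^1$ function $\Phi:[0,1]\to\mathbb R$, define for $t\ge\tau+2\delta$
\begin{align*}
z^*&:=g_a*w-\psi*\Phi(w),\\
v^*(t)&:=\Pi_aw(t)+\delta^{-2}\big[\Phi(w(t-\tau))-2\Phi(w(t-\tau-\delta))+\Phi(w(t-\tau-2\delta))\big].
\end{align*}
Then $v^*$ is $\tau$-delayed and $\ddot z^*=w-v^*$.

For $L=\infty$, fix $0<a<a'<m$ and take the constant $\Phi:=S_a/2$. Then $v^*$ and $z^*$ satisfy \eqref{eq:two}. At late times $q-Cv\in B\U$ for all $v\in[-a',1+a']$. Every point of $[-a,1+a]$ is a convex combination, with weights $1-a/a'$ and $a/a'$, of a point of $[0,1]$ and a point of $[-a',1+a']$. Hence $\Ball\big(q-Cv^*,(1-a/a')\varepsilon\big)\subseteq B\U$ at late times.

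For $L<\infty$, take $a:=\tau^{-1/2}$, so that $\delta=\tau^{3/2}$ and $S_a=\frac12\tau^2(1+\sqrt\tau)$. Take $\Phi(w):=S_a(w-LF(w))$, where $F$ is a $C^1$ function with $0\le LF'\le1$, to be chosen. As $0\le\Phi'\le S_a$, we have
\[
|v^*(t)-w(t-\tau)|\le L\tau+2LS_a/\delta=O(\sqrt\tau),
\]
so $\Ball(q-Cv^*,\varepsilon/2)\subseteq B\U$ for small $\tau$. Comparing $w(t-s)$ with $w(t-\tau)$ in both convolutions gives
\begin{equation}\label{eq:zstar}
\big|z^*(t)-LS_aF(w(t-\tau))\big|\le L\int g_a(s)|s-\tau|\,ds+LS_a\delta=\frac{L\tau^3}6+\frac{L\tau\delta^2}6+LS_a\delta.
\end{equation}
From $\dot z^*=g_a*\dot w-\psi*(\Phi'(w)\dot w)$ we also get
\begin{equation}\label{eq:zdot}
|\dot z^*(t)|\le LS_a\max_{\tau\le s\le\tau+2\delta}\big(2-LF'(w(t-s))\big)\le2LS_a.
\end{equation}

For the position tolerance we choose $F:=0$. Then \eqref{eq:zstar} gives $|z^*|\le(1+o(1))L\tau^3/6$.

For the state tolerance we let $y_L:=\sqrt{M_L^2-1}$ and choose for $F$ the inverse of
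\[
y\longmapsto L\int_{-y_L}^y\frac{ds}{2-\sqrt{M_L^2-s^2}}.
\]
This map sends $[-y_L,y_L]$ onto $[0,1]$ by the definition of $M_L$. We have $2-LF'=\sqrt{M_L^2-F^2}\in[1,2)$, so $F$ is allowed and $F^2+(2-LF')^2=M_L^2$. As $F'$ is uniformly continuous, \eqref{eq:zstar} and \eqref{eq:zdot} yield
\begin{equation}\label{eq:circle}
\sqrt{(z^*)^2+(\dot z^*)^2}\le(1+o(1))M_LL\tau^2/2.
\end{equation}

\emph{Step 2: start-up.} For each of these three laws there are $T_0\ge1$ and $\varepsilon_0>0$, independent of small $\tau$, such that $\Ball(q-Cv^*,\varepsilon_0)\subseteq B\U$ and $|z^*|+|\dot z^*|=O(\tau)$ on $[T_0,\infty)$. Before $T_0$ we use the scalar law of \eqref{eq:two} with the gain $\varepsilon/(2\sqrt2)$. It keeps $\Ball(q-Cv,\varepsilon/2)\subseteq B\U$ and $|z|+|\dot z|=O(\tau)$.

From $T_0$ on we use $v:=v^*+\ell$, so that $\ddot z-\ddot z^*=-\ell$. The value and slope of $z-z^*$ at $T_0$ are $O(\tau)$, and they are known at time $T_0+\tau$. We take for $\ell$ the function that is affine on $[T_0+\tau,T_0+\tau+1]$, zero elsewhere, and brings $z-z^*$ to rest at $0$ at the end of this interval. Then $\ell=O(\tau)$.

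The resulting law is $\tau$-delayed, and $z=z^*$ after $T_0+\tau+1$. For small $\tau$, a disk of fixed radius around $q-Cv$ stays in $B\U$, and $|z|+|\dot z|=O(\tau)$ at all times.

\emph{Step 3: return to the spacecraft.} With $b=1$ we have $\lambda_1=O(\tau)$ and $\varphi_0=O(\tau)$, so Lemma~\ref{lem:transfer} applies for small $\tau$.

If $L=\infty$, then $\eta=O(\tau^3)$ and $\dot\eta=O(\tau^2)$. By \eqref{eq:two}, at late times $\|e\|\le\kappa S_a/2+O(\tau^3)$ and $\|X-X_\rf\|\le\kappa\tau+O(\tau^2)$. Letting $\tau\to0$ and then $a\to m$ proves the upper bounds in \eqref{eq:meas}.

If $L<\infty$, then $\varphi_\infty=O(\tau^2)$. At late times we thus have $\eta=O(\tau^4)$ and $\dot\eta=O(\tau^3)$. By \eqref{eq:c}, the vector $(cz,\,c\dot z+\dot cz)$ then has norm at most $\Gamma\kappa\sqrt{z^2+\dot z^2}$. The choice $F=0$ and the bound \eqref{eq:circle} give the two upper bounds in \eqref{eq:lip}.

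\emph{Step 4: setting for the lower bounds.} We return to the original reference. In view of the upper bounds, we need only consider controllers whose error, in the norm at hand, is at most a fixed multiple of the claimed order for all $w\in\W_L$ and all $t\ge T$. The time $T$ may depend on $\tau$ and on the controller. In every case $e=O(\tau)$ after $T$, so Lemma~\ref{lem:branch} applies when $t\ge T+\tau$.

Let $\zeta:=c^\top e/\kappa^2$. The map $(e,\dot e)\mapsto\kappa^2(\zeta,\dot\zeta)$ has rows $(c^\top,0)$ and $(\dot c^\top,c^\top)$. By \eqref{eq:c} they are orthogonal and have norm at most $\Gamma\kappa$. Hence
\begin{equation}\label{eq:project}
\kappa|\zeta|\le\|e\|,\qquad\kappa\sqrt{\zeta^2+\dot\zeta^2}\le\Gamma\|X-X_\rf\|.
\end{equation}

\emph{Step 5: Lipschitz thrust.} Let $w$ and $\tilde w$ equal $\frac12$ until $t-\tau$, have slopes $-L$ and $L$ on $[t-\tau,t]$, and be constant afterwards. Lemma~\ref{lem:branch} gives $\|\Delta(t)\|=\kappa L\tau^3/3+O(\tau^4)$. One of the two position errors is at least half of this, for every $t\ge T+\tau$. This proves the lower bound on $E_\xi(\tau,L)$.

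For the state, fix $1<N<N'<M_L$ and let $\sigma:=L\tau^2/2$. Suppose that for arbitrarily small $\tau$ some controller keeps $\Gamma\|X-X_\rf\|\le N\kappa\sigma$ for all $w$ after a time $T$. Apply the ramp $w(t):=\sat(L(t-T))$ and let $y:=\zeta/\sigma$ be the response. By \eqref{eq:project}, $y^2+\dot y^2\le N^2$.

For each $t\in[T+2\tau,T+1/L]$, let $\tilde w\in\W_L$ follow the ramp until $t-\tau$, have slope $-L$ on $[t-\tau,t]$, and be constant afterwards. By Lemma~\ref{lem:branch}, this reversal changes $(y(t),\dot y(t))$ by $(0,-2)+O(\tau)$. Applying \eqref{eq:project} to $\tilde w$, we get for small $\tau$
\[
y(t)^2+(\dot y(t)-2)^2\le N'^2.
\]
One of $|\dot y|$ and $|\dot y-2|$ is at least $1$, so $|y|\le\sqrt{N'^2-1}$ on the whole interval. The last display also forces the drift $\dot y\ge2-\sqrt{N'^2-y^2}>0$. Therefore
\[
\frac1L-2\tau\le\int_{T+2\tau}^{T+1/L}\frac{\dot y\,dt}{2-\sqrt{N'^2-y^2}}\le J(N').
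\]
Since $J(N')<1/L$, this is false for small $\tau$. Letting $N\to M_L$ completes the proof of \eqref{eq:lip}.

\emph{Step 6: measurable thrust.} Let $\zeta$ be the response to $w\equiv0$, and suppose that $\dot\zeta(t)=O(\tau^2)$ at some $t\ge T+\tau$. Let $\tilde w$ equal $0$ until $t-\tau$ and $1$ afterwards. By Lemma~\ref{lem:branch}, its response satisfies
\begin{equation}\label{eq:step}
\tilde\zeta(t)=\zeta(t)+\tfrac12\tau^2+O(\tau^3),\qquad\dot{\tilde\zeta}(t)=\tau+O(\tau^2).
\end{equation}
As $\zeta$ is bounded after $T$, the mean value theorem gives arbitrarily late times with $|\dot\zeta(t)|\le\tau^2$. The lower bound on $E_X(\tau,\infty)$ follows from \eqref{eq:project} and \eqref{eq:step}.

For the position, suppose that $\|e\|\le N\kappa\tau^2$ for all $w$ after $T$, with $N$ fixed and $\tau$ arbitrarily small. Equation \eqref{eq:error} gives $\ddot e=H\dot e+O(1)$. Integrating once shows that $\dot e(s)=\dot e(t)+O(\tau)$ for $T\le t\le s\le t+\tau$. Integrating again gives $\tau\dot e(t)=O(\tau^2)$, so $\dot e=O(\tau)$. Then \eqref{eq:error} implies, for all $w$ and after $T$,
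\begin{equation}\label{eq:brake}
\ddot\zeta=w-v+O(\tau),\qquad v:=\tfrac12C^\top(q-Bu)\in[-\mu_0,1+\mu_1].
\end{equation}

Fix $\mu>\bar m$. Assume that the minimum defining $\bar m$ is attained at $i=1$; the other case follows by exchanging the values $0$ and $1$ of $w$ and reversing the sign of $\zeta$. There are $h>0$, independent of $\tau$, and $t_0\ge T+\tau$ such that $\mu_1\le\mu$ on $[t_0,t_0+2h]$. For $w\equiv0$, the mean value theorem gives $t\in[t_0,t_0+h]$ with $|\dot\zeta(t)|\le2N\tau^2/h$. Thus \eqref{eq:step} holds at this time.

For $\tau\le\mu h$, relation \eqref{eq:brake} gives $\ddot{\tilde\zeta}\ge-\mu-O(\tau)$ on $[t,t+\tau/\mu]$. Consequently
\[
N\tau^2\ge\tilde\zeta(t+\tau/\mu)\ge-N\tau^2+\frac{\tau^2}2+\frac{\tau^2}{2\mu}-O(\tau^3).
\]
Hence $N\ge\frac14(1+1/\mu)$, and letting $\mu\to\bar m$ completes the proof of \eqref{eq:meas}.
\end{proof}

By Lemma~\ref{lem:old}, the long-run bounds \eqref{eq:lip} improve the tolerance of \cite{BPWO} by one power of $\tau$ for the state and by two for the position. The two bounds use different controllers. For thruster no.~4 and $\rho_\rf<\rho_{max}$, Lemma~\ref{lem:recover} makes them valid from every initial state with nonzero position, although how small $\tau$ must be depends on that state.

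The position constant in \eqref{eq:meas} has a direct meaning. After a sudden firing, the chaser drifts by $\kappa\tau^2/2$ before the controller reacts and by $\kappa\tau^2/(2m)$ while it brakes. Our controller centers this excursion on the reference.

\begin{remark}
The lower bounds concern $\tau$-delayed controllers. They make no claim about controllers that read the current attitude, such as those of Theorem~\ref{thm:global} and of \cite[Theorem~4]{BPWO}.
\end{remark}

\section{Numerical example}\label{sec:example}

We take the values $\Omega=0.00106\,s^{-1}$ and $r=1.5\times10^{-4}\,m/s^2$ from \cite{BPWO}. The theorem proved there needs a disk centered at $0$ inside $\cP$, which exists only for thruster no.~4. Our results only need a disk centered at $q$, and this lets one orbit serve for all five malfunctions. Consider
\[
\xi_\rf(t):=\big(\tfrac{160}3\cos\nu t,\ -80\sin\nu t\big)\ \text{meters},\qquad\nu:=1.8\,\Omega.
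\]
This ellipse circles the target in about $55$ minutes. It stays within the $80\,m$ inspection distance and outside the $50\,m$ keep-out sphere of \cite{BPWO}.

Substitution gives $\ddot\xi_\rf-G\xi_\rf-H\dot\xi_\rf=-0.84\,\Omega^2\xi_\rf$. Hence $q=(-\beta,0)$, where $\beta=0.84\,\Omega^2\|\xi_\rf\|/r$ lies in $[0.3355,0.5034]$. For thrusters no.~1, 2, 3 and 5, equation \eqref{eq:corner} reads $\cP=\{|p_2|\le1,\ -\sqrt2\le p_1\pm p_2\le0\}$, with the sign depending on the thruster. We may then take $\varepsilon=0.237$, and $m=\frac12\min\beta\approx0.168$. For thruster no.~4 we may take $\varepsilon=0.65$, and $m=(2-\sqrt2+\min\beta)/\sqrt2\approx0.652$.

Lemma~\ref{lem:radial} applies. So $E_\xi(\tau,\infty)/(\kappa\tau^2)$ converges to about $0.63$ for thruster no.~4 and to about $1.74$ for the others. The angular rate is $-1.5\nu/(1+1.25\sin^2\nu t)$, which gives $\omega=2.7\,\Omega$ and $\omega_2\le6.075\,\Omega^2$. Thus $\Gamma<1+5\times10^{-6}$, and the upper and lower state constants of Theorem~\ref{thm:main} differ by less than one part in $10^5$. For $L=0.1$ one finds $M_L\approx1.83$.

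For finite delays, we have $k_0\le2.31\times10^{-5}$, $k_1\le4.42\times10^{-5}$ and $k_2\le7.85\times10^{-3}$ in SI units. Each row of Table~\ref{tab} satisfies the hypotheses of Theorem~\ref{thm:explicit}, and its entries are the bounds of that theorem rounded upward.

\begin{table}[htbp]
\centering
\begin{tabular}{lccccc}
\toprule
Lost thruster & Delay $\tau$ & Gain $a$ & Bound on $\varphi$ & Position error & Velocity error\\
\midrule
any & $0.2\,s$ & $0.16$ & $0.0016$ & $0.016\,mm$ & $0.043\,mm/s$\\
any & $10\,s$ & $0.04$ & $0.116$ & $170\,mm$ & $3.1\,mm/s$\\
no.~4 & $10\,s$ & $0.25$ & $0.089$ & $32\,mm$ & $2.6\,mm/s$\\
\bottomrule
\end{tabular}
\caption{Guarantees for model \eqref{eq:model} on the elliptic orbit, valid for all $t\ge0$ and all measurable $w$ when $X_0=X_\rf(0)$.}
\label{tab}
\end{table}

The first row bounds the state error by $4.6\times10^{-5}$, including under full-amplitude bang-bang thrust. At the same delay, the tolerance reported in \cite{BPWO} for its own reference is $1.5\times10^{-4}$, and it assumes $L=0.1$.

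\section{Conclusion and future work}

For admissible references and recoverable initial states, we determined the small-delay order of the best long-run tracking error, under both Lipschitz and measurable undesirable thrust. We also identified the leading constants, up to the factor $\Gamma$ and the gap between $m$ and $\bar m$. When thruster no.~4 is lost and the attitude is measured, the inequality $\rho_\rf<\rho_{max}$ alone gives bounded tracking at any delay.

The position constant remains open when $m<\bar m$, since the controller may then trade sideways error for stronger braking. It would also be useful to account for sensor noise, which the Lipschitz designs amplify through their finite differences, and for a limited supply of fuel.

\end{document}
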